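# A Short Proof of the Worst-Case Sampling Bound for Long-Tailed Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Das, Fu, Hashemi and Gupta train one score network per class, couple the networks through a mutual learning penalty, and bound the largest sampling error over the classes. We give an elementary proof of their theorem in about a page, including the sampling estimate that they import. Their bound already contains the full denoising loss, so one may condition on the clean sample and compare Gaussian laws. The rest is the Cauchy–Schwarz inequality. We make explicit a feasibility condition used in the original proof and correct one smoothness constant, and an example shows that both changes are needed. A second short argument treats strategy spaces that grow with the width and recovers the convergence rate of the Nash gap.

## 1 Introduction

A generative model trained on long-tailed data can be accurate on average and still fail on the rare classes. Das et al. [1] therefore study the largest KL error over all classes. They cast training as a game among the class-conditional score networks and bound this error for the output of individual gradient descent.

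Their proof uses nine lemmas and two propositions. It combines a biased descent analysis, a vector contraction inequality for Rademacher complexities, and a Monte Carlo estimate. It also invokes the sampling theorem of Benton et al. [2], which rests on Girsanov's theorem and stochastic localization.

*How much of this does the theorem require?*

It turns out that none of these tools is needed. Our results are the following:

1. We prove the main theorem of [1] with the same rates and the same success probability (Theorem 1). The complete proof is Section 5.1. It uses only Gaussian identities, a Gaussian tail bound and the basic properties of the KL divergence. Remark 1 lists the differences from the printed statement.

2. The proof shows that the theorem does not depend on training when the radius of the strategy space is treated as a constant. We therefore also give a short proof of a bound that stays informative when the radius is of order $\sqrt m$, where $m$ is the width (Theorem 2). Theorem 1 does not rely on it.

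## 2 Related Works

**Long-Tailed Learning for Diffusion Models.** Qin et al. [3] regularize conditional diffusion models to improve the tail classes. The game and the theorem studied here are due to [1], which builds on deep mutual learning [4]. We know of no other proof of that theorem.

**Sampling of Score-based Diffusion Models.** Reeves and Pfister [5] and Wainwright [6] give short analyses of related samplers. Both follow the minimum mean-squared denoising error across noise levels, which we do not need to do. Our decomposition is the older variational bound of Sohl-Dickstein et al. [7] and Ho et al. [8]; see [9] for continuous time. Mbacke and Rivasplata [10] also argue conditionally on the data point, and obtain Wasserstein bounds. What we add is an evaluation of the variational bound for the exponential integrator, and the observation that it suffices for the theorem of [1].

**Training of Random Feature Models.** The architecture is that of Li et al. [11], who measure an output matrix $A$ by $\|A\|_F/\sqrt m$. Theorem 2 uses this scale. Its proof adapts the projected gradient inequality [12], the telescoping argument of online gradient descent [13], and Hilbert space averaging of random features [14].

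## 3 Basics of Score-Based Diffusion Generative Models

**Notations.** The label set $\mathcal Y$ is finite, and class $y$ has law $P_0(\cdot|y)$ on $\mathbb R^d$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\sigma$ for the ReLU function.

### 3.1 Forward Process

The forward process is the Ornstein–Uhlenbeck process started at $X_0\sim P_0(\cdot|y)$. Thus
$$X_t=e^{-t}X_0+\bar\sigma_t\xi_t,\qquad \bar\sigma_t^2=1-e^{-2t},$$
where $\xi_t\sim\mathcal N(0,I)$ is independent of $X_0$. The law of $X_t$ is $P_t(\cdot|y)$, with density $p_t(\cdot|y)$.

Fix $T\ge1$ and a grid $0<\alpha=t_0<\dots<t_N=T$ with
$$h_j:=t_j-t_{j-1}\le\kappa\min\{1,t_{j-1}\}.$$
This is the grid condition of [1], written in forward time. Since $\bar\sigma_t^2\ge\frac12\min\{1,t\}$, it implies
$$h_j\le\kappa,\qquad h_j/\bar\sigma_t^2\le2\kappa\quad\text{for all }t\ge t_{j-1}.\tag{1}$$

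### 3.2 Training via Denoising Score Matching

Fix weights $\lambda_j>0$ and $\omega_j\ge0$, and put
$$\Lambda=\max_j\lambda_j^{-1},\qquad S_\lambda=\sum_{j=1}^N\lambda_jh_j,\qquad S_\omega=\sum_{j=1}^N\omega_jh_j.$$
For a sequence of random vectors $g=(g_j)$, let $\|g\|_y^2=\frac12\sum_{j=1}^N\lambda_jh_j\mathbb E\|g_j\|^2$, with the expectation taken under class $y$. We identify a score model $s$ with the sequence $(s_{t_j}(X_{t_j}))_j$. Its score matching loss and its denoising loss are
$$\mathcal L^y(s)=\|s-\nabla\log p\|_y^2,\qquad \mathcal D^y(s)=\|s+\xi/\bar\sigma\|_y^2.$$
Differentiating the Gaussian convolution gives $\nabla\log p_t(X_t|y)=-\mathbb E[\xi_t/\bar\sigma_t\mid X_t]$. Pythagoras' theorem then gives Vincent's identity [15]:
$$\mathcal D^y(s)=\mathcal L^y(s)-\bar C(y),\qquad \bar C(y):=\|\nabla\log p\|_y^2-\|\xi/\bar\sigma\|_y^2\le0.\tag{2}$$
As in [1], let $\bar{\mathcal C}=\max_y(-\bar C(y))$.

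## 4 Long-Tailed Learning

### 4.1 Neural Network Architecture for Score Parametrization

Each class has $m$ frozen features $(w_k,u_k)$, drawn i.i.d. from a law $\rho$ and independently of the data. The features and the time embedding $e(t)$ are bounded: $\|w\|_1,\|u\|_1\le C_w$ and $\|e(t_j)\|_\infty\le C_e$. The finite and infinite width networks are
$$s_{t,\theta_y}(x)=\frac1m\sum_{k=1}^ma_k\,\sigma(w_k^\top x+u_k^\top e(t)),\qquad 
\bar s_{t,\bar\theta_y}(x)=\mathbb E_\rho\big[a(w,u)\,\sigma(w^\top x+u^\top e(t))\big],$$
with parameters $\theta_y=(a_1,\dots,a_m)\in\mathbb R^{d\times m}$ and $\bar\theta_y=a(\cdot,\cdot)$. The loss of a parameter means the loss of its network.

The strategy space is $\Theta_y=\{\|\theta_y\|_F\le B\}$. Put $\Theta=\prod_y\Theta_y$ and $R=B/\sqrt m$. We call $\bar\theta_y$ *feasible* if its sampled matrix $(a(w_k,u_k))_{k\le m}$ always lies in $\Theta_y$, that is, if $\sup\|a\|\le R$. Let $\bar\theta_y^*$ minimize $\mathcal L^y$ among feasible parameters. The proofs use only its feasibility.

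### 4.2 The Game and the Nash Gap

Class $y$ has $n_y$ i.i.d. samples $x_i$, and $n^*=\min_yn_y$. Let $x_{ij}=e^{-t_j}x_i+\bar\sigma_{t_j}\xi_{ij}$, with independent $\xi_{ij}\sim\mathcal N(0,I)$. Given $\beta\ge0$ and a law $Q$ on $\mathcal Y$, player $y$ minimizes $\bar{\mathcal L}^{n_y}_{reg}=\bar{\mathcal L}^{n_y}+\beta\bar{\mathcal L}^{n_y}_{mut}$, where
$$\bar{\mathcal L}^{n_y}(\theta_y)=\frac1{2n_y}\sum_{i,j}\lambda_jh_j\big\|s_{t_j,\theta_y}(x_{ij})+\xi_{ij}/\bar\sigma_{t_j}\big\|^2,$$
$$\bar{\mathcal L}^{n_y}_{mut}(\theta_y,\theta_{-y})=\frac1{2n_y}\sum_{i,j}\omega_jh_j\,\mathbb E_{y'\sim Q}\big\|s_{t_j,\theta_y}(x_{ij})-s_{t_j,\theta_{y'}}(x_{ij})\big\|^2.$$

**Definition 1** (Nash gap). For $\theta\in\Theta$,
$$\text{NE-gap}(\theta)=\max_y\Big[\bar{\mathcal L}^{n_y}_{reg}(\theta_y,\theta_{-y})-\min_{\theta'_y\in\Theta_y}\bar{\mathcal L}^{n_y}_{reg}(\theta_y',\theta_{-y})\Big].$$

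### 4.3 Algorithm

Individual gradient descent starts in $\Theta$ and takes $T_{train}$ steps
$$\theta_y^{\tau+1}=\Pi_{\Theta_y}\big(\theta_y^\tau-\eta_\tau\nabla_{\theta_y}\bar{\mathcal L}^{n_y}_{reg}(\theta_y^\tau,\theta_{-y}^\tau)\big),\qquad y\in\mathcal Y,$$
where $\Pi$ is the Euclidean projection. It returns the iterate $\hat\theta$ with the smallest Nash gap.

## 5 Main Result

**Assumption 1.** In every class, $\|X_0\|_\infty\le K$ almost surely and $\mathbb E\|X_0\|^2\le u_2^2$, where $u_2>0$.

The differentiability of $P_0$ assumed in [1] is not needed.

**Generation Algorithm.** On the grid, the exponential integrator of [1] starts at $Y_N\sim\mathcal N(0,I)$ and sets
$$Y_{j-1}=e^{h_j}Y_j+2(e^{h_j}-1)\,s_{t_j}(Y_j)+\sqrt{e^{2h_j}-1}\;G_j,\tag{3}$$
with independent $G_j\sim\mathcal N(0,I)$. The law of $Y_0$ is denoted $q_{T-\alpha}(\cdot|y)$.

**Constants.** Define
$$H(\xi)=C_w(K+C_e+\|\xi\|_\infty),\qquad H_\delta=C_w\big(K+C_e+\sqrt{2\log(4d/\delta)}\big),$$
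$$\bar H^2=\mathbb E_{\xi\sim\mathcal N(0,I)}H(\xi)^2,\qquad L_y=m(S_\lambda+\beta S_\omega)H_\delta^2,\qquad C_0=5\max\{1,d/u_2^2\}.$$
The symbol $\lesssim$ hides a factor depending only on $\Lambda$. As in [1], $\tilde{\mathcal O}$ hides powers of $\log(1/\delta)$, the constants $B,|\mathcal Y|,d,K,C_w,C_e$, and the sums $S_\lambda$, $S_\omega$ and $\sum_j\lambda_jh_j/\bar\sigma_{t_j}$.

**Remark 1** (Comparison with the printed statement).

- *Feasibility.* The class over which $\bar\theta_y^*$ is optimal is not specified in [1]. The proof there needs the sampled matrix of $\bar\theta_y^*$ to be a strategy [1, Appendices B.1 and B.7], and we state this explicitly. Without it, the bound is false for any constant uniform in $T$ (Appendix B).
- *Iterates.* The gradient step in [1] is written without a projection, but the Nash gap and the analysis there require iterates in $\Theta$. Our bound holds on all of $\Theta$, so it applies however this is ensured.
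- *Smoothness.* The value of $L_y$ in [1, Lemma 3] has a factor $d$ where ours has $m$. The factor $m$ is necessary (Appendix B).
- *Normalizations.* The condition $T\ge1$ belongs to the theorem of [2] that [1] invokes. Under the normalization of [2] we have $u_2^2\ge d$, so $C_0=5$. Our empirical loss is the sample version of [1, Eq. 11]. Using the weights printed in [1, Eq. 12] changes only the weight sums in $L_y$.

**Theorem 1** ([1, Theorem 1]). *Let Assumption 1 hold and let $0<\delta<1$. With probability at least $1-N(\sum_yn_y)\delta$:*

1. *Each $\bar{\mathcal L}^{n_y}_{reg}$ is convex and $L_y/m^2$-smooth in $\theta_y$.*

2. *For step sizes $\eta_\tau\le m^2/(\max_yL_y\sqrt{T_{train}})$, sampling with $\hat\theta$ gives*
$$\begin{aligned}\max_yD_{KL}\big(P_\alpha(\cdot|y)\,\|\,q_{T-\alpha}(\cdot|y)\big)\lesssim{}&\max_y\mathcal L^y(\bar\theta_y^*)+\tilde{\mathcal O}\Big(\frac{m^2}{\sqrt{T_{train}}}+\beta\Big)+\tilde{\mathcal O}\Big(\frac1{\sqrt{mn^*}}+\frac1m\Big)\\&+C_0u_2^2\big(\kappa^2N+\kappa T+e^{-2T}\big)+\bar{\mathcal C}.\end{aligned}\tag{4}$$

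*In fact, for every $\theta\in\Theta$ and every $y$, deterministically,*
$$D_{KL}\big(P_\alpha(\cdot|y)\,\|\,q_{T-\alpha}(\cdot|y)\big)\le8\Lambda\big(\mathcal L^y(\bar\theta_y^*)+\bar{\mathcal C}\big)+16\Lambda S_\lambda\bar H^2\frac{B^2}m+C_0u_2^2\big(\kappa^2N+e^{-2T}\big).\tag{5}$$

**Corollary 1** (Full Error Analysis). *Let $\epsilon,\alpha\in(0,1)$ and $\bar d=\max\{d,u_2^2\}$. Take $T=\max\{1,\frac12\log(\bar d/\epsilon)\}$, $N\ge2\bar d(T+\log\frac1\alpha)^2/\epsilon$ and $m\ge S_\lambda\bar H^2B^2/\epsilon$. For a suitable grid, the left side of (4) is $\lesssim\max_y\mathcal L^y(\bar\theta_y^*)+\bar{\mathcal C}+\epsilon$.*

*Proof.* Space the grid equally in $\psi=\log(e^t-1)$. The spacing is at most $\Delta=(T+\log\frac1\alpha)/N\le\frac12$. Since $dt/d\psi=1-e^{-t}\le\min\{1,t\}$, we get $h_j\le\Delta\min\{1,t_j\}\le2\Delta\min\{1,t_{j-1}\}$. Apply (5) with $\kappa=2\Delta$. ∎

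### 5.1 Proof of Theorem 1

The right side of (4) contains both $\mathcal L^y$ and $\bar{\mathcal C}$. By (2), it is therefore enough to compare the sampling error with the denoising loss.

**Proposition 1** (Sampling). *For every score model $s$ and every class $y$,*
$$D_{KL}\big(P_\alpha(\cdot|y)\,\|\,q_{T-\alpha}(\cdot|y)\big)\le4\Lambda\,\mathcal D^y(s)+5d\kappa^2N+\tfrac12(u_2^2+d)e^{-2T}.$$

*Proof.* The KL divergence is convex in its first argument, and $\mathcal D^y(s)$ is an average over $X_0$. So it suffices to treat a deterministic $X_0=x_0$, with $\|x_0\|^2$ in place of $u_2^2$.

The reversed sequence $X_{t_N},\dots,X_{t_0}$ is a Markov chain. Data processing and the chain rule bound the divergence by
$$D_{KL}\big(\mathcal N(e^{-T}x_0,\bar\sigma_T^2I)\,\|\,\mathcal N(0,I)\big)+\sum_{j=1}^N\mathbb E\,k_j,\tag{6}$$
where $k_j$ is the divergence between the law of $X_{t_{j-1}}$ given $X_{t_j}$ and the law of the step (3) started at $X_{t_j}$. All of these laws are Gaussian. For $\ell\ge0$,
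$$D_{KL}\big(\mathcal N(\mu,e^{-\ell}I)\,\|\,\mathcal N(\mu',I)\big)=\tfrac12\|\mu-\mu'\|^2+\tfrac d2(e^{-\ell}-1+\ell)\le\tfrac12\|\mu-\mu'\|^2+\tfrac d4\ell^2.\tag{7}$$

In the first term of (6), $\ell=-\log(1-e^{-2T})\le(e^{2T}-1)^{-1}\le e^{-T}$. That term is therefore at most $\frac12(\|x_0\|^2+d)e^{-2T}$.

Now fix $j$, and write $t=t_j$, $h=h_j$, $v=e^{2h}-1$ and $s=s_t(X_t)$. The forward transition can be written as
$$X_{t-h}=e^hX_t-\sqrt v\,Z,$$
where $Z\sim\mathcal N(0,I)$ is independent of $X_{t-h}$. Equivalently, $\bar\sigma_t\xi_t=e^{-h}(\bar\sigma_{t-h}\xi_{t-h}+\sqrt v\,Z)$. Gaussian conditioning gives
$$Z\mid X_t\sim\mathcal N\big(r\xi_t,(1-r^2)I\big),\qquad r=e^{-h}\sqrt v/\bar\sigma_t.$$
The step (3) applies the same affine map to a vector with law $\mathcal N(-cs,I)$, where $c=2(e^h-1)/\sqrt v$. Hence $k_j$ is the divergence between these two Gaussians. Direct computation and (1) give
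$$c^2=4\tanh\frac h2\le2h,\qquad r=c\,\frac{1+e^{-h}}{2\bar\sigma_t},$$
$$-\log(1-r^2)=\log\frac{e^{2t}-1}{e^{2(t-h)}-1}=\int_{t-h}^t\frac{2\,dt'}{\bar\sigma_{t'}^2}\le4\kappa.$$
By (7),
$$\begin{aligned}\mathbb E\,k_j&\le h\,\mathbb E\Big\|s+\frac{1+e^{-h}}2\,\frac{\xi_t}{\bar\sigma_t}\Big\|^2+4d\kappa^2\\&\le2h\,\mathbb E\Big\|s+\frac{\xi_t}{\bar\sigma_t}\Big\|^2+\frac{dh(1-e^{-h})^2}{2\bar\sigma_t^2}+4d\kappa^2.\end{aligned}$$
The middle term is at most $d\kappa^2$, by $(1-e^{-h})^2\le h$ and (1). Summing over $j$ proves the claim. ∎

**Size of the networks.** At a point $x=e^{-t}x_0+\bar\sigma_t\xi$ with $\|x_0\|_\infty\le K$ and $t$ on the grid, every neuron is bounded by $H(\xi)$. Cauchy–Schwarz and feasibility give, for every matrix $A$,
$$\|s_{t,A}(x)\|\le\frac{\|A\|_F}{\sqrt m}H(\xi),\qquad\|\bar s_{t,\bar\theta_y^*}(x)\|\le\frac B{\sqrt m}H(\xi).\tag{8}$$

**Part 1.** By the Gaussian tail bound, $\mathbb P(H(\xi_{ij})>H_\delta)\le\delta/2$. So the event $\Omega$ that $H(\xi_{ij})\le H_\delta$ for all $i,j$ in all classes has probability at least $1-\frac12N(\sum_yn_y)\delta$.

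The loss $\bar{\mathcal L}^{n_y}_{reg}$ is a convex quadratic in $\theta_y$. On $\Omega$, by (8), its second derivative in a direction $A$ is at most
$$\frac1{n_y}\sum_{i,j}(\lambda_j+\beta\omega_j)h_j\|s_{t_j,A}(x_{ij})\|^2\le\frac{L_y}{m^2}\|A\|_F^2.$$

**Part 2.** For any $\theta_y\in\Theta_y$, the triangle inequality, (2) and (8) give
$$\mathcal D^y(\theta_y)\le2\mathcal D^y(\bar\theta_y^*)+2\|s_{\theta_y}-\bar s_{\bar\theta_y^*}\|_y^2\le2\big(\mathcal L^y(\bar\theta_y^*)+\bar{\mathcal C}\big)+4S_\lambda\bar H^2\frac{B^2}m.$$
Substituting this in Proposition 1 proves (5). The middle term of (5) is $\tilde{\mathcal O}(1/m)$, and the additional terms in (4) are nonnegative. Taking $\theta=\hat\theta$ proves (4). ∎

### 5.2 Interpretation of the Main Result

The middle term of (5) has order $S_\lambda B^2/m$. The Monte Carlo term in the original proof has the same order [1, Eq. 84], so the short proof does not hide a worse dependence on $B$. That term already pays for the squared diameter of the whole model class.

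Training becomes relevant when $B$ is of order $\sqrt m$, so that $R$ is of order one. The next theorem covers this case. In its statement and proof, $\tilde{\mathcal O}$ hides no dependence on $B$ or $R$.

**Theorem 2** (Strategy spaces of any radius). *Let Assumption 1 hold, let $0<\delta<1$, and take $\eta_\tau=m^2/(\max_yL_y\sqrt{T_{train}})$. With probability at least $1-N(\sum_yn_y)\delta$,*
$$\text{NE-gap}(\hat\theta)=\tilde{\mathcal O}\Big(\frac{R^2}{\sqrt{T_{train}}}+\beta R^2\Big),$$
*and for every $y$,*
$$\mathcal L^y(\hat\theta_y)\le2\mathcal L^y(\bar\theta_y^*)+\varepsilon,\qquad\varepsilon=\tilde{\mathcal O}\Big(\frac{R^2}{\sqrt{T_{train}}}+\beta R^2+\frac{R+R^2}{\sqrt{n^*}}+\frac{R^2}m\Big).\tag{9}$$
*Consequently, (5) holds for $\hat\theta$ with its middle term replaced by $4\Lambda\varepsilon$.*

The proof is in Appendix A. The term $R/\sqrt{n^*}$ equals $B/\sqrt{mn^*}$, which is the statistical term of (4) with $B$ displayed. For fixed $R$, the optimization term has no factor $m^2$.

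## 6 Discussion

**The term $\bar{\mathcal C}$.** Proposition 1 is short because it pays for $\bar{\mathcal C}$, which the theorem of [1] contains anyway. It is not a new proof of the theorem of [2], whose bound has no such term. The score estimate (9) is free of $\bar{\mathcal C}$, so in our argument this term comes only from the sampling step.

**Limitations.** Like the bound of [1], our bounds show that a small mutual learning penalty does little harm. They do not show that it helps the tail classes. Also, when $B$ is fixed the feasible class shrinks as $m$ grows, so $\mathcal L^y(\bar\theta_y^*)$ need not be small in Corollary 1. Theorem 2 is the appropriate statement for wide networks.

## A Proof of Theorem 2

We use the Bernstein inequality of Pinelis and Sakhanenko in the following form [16, Proposition 2]. Let $Z_1,\dots,Z_n$ be i.i.d. in a separable Hilbert space, with $\mathbb E\|Z_1-\mathbb EZ_1\|^p\le\frac12p!\,b^p$ for all integers $p\ge2$. Then, with probability at least $1-\delta/6$,
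$$\Big\|\frac1n\sum_iZ_i-\mathbb EZ_1\Big\|\le\frac{4b\log(12/\delta)}{\sqrt n}.\tag{10}$$
Since $p^p\le e^pp!$, the hypothesis holds with $b=4eb_0$ whenever $(\mathbb E\|Z_1\|^p)^{1/p}\le b_0p$ for all such $p$.

We work on $\Omega$ and apply (10) three times per class. The total failure probability is at most $\frac12N(\sum_yn_y)\delta+\frac12|\mathcal Y|\delta\le N(\sum_yn_y)\delta$.

### A.1 Training and the Nash Gap

Let $\theta_y^\dagger$ minimize $\bar{\mathcal L}^{n_y}$ on $\Theta_y$, and put $\mathcal E_y(\theta_y)=\bar{\mathcal L}^{n_y}(\theta_y)-\bar{\mathcal L}^{n_y}(\theta_y^\dagger)\ge0$. By (8), on $\Theta$ we have $0\le\bar{\mathcal L}^{n_y}_{mut}\le M:=2S_\omega R^2H_\delta^2$. Hence
$$\big|\text{NE-gap}(\theta)-\max_y\mathcal E_y(\theta_y)\big|\le\beta M.\tag{11}$$

Write $\eta$ for the step size, $F=\bar{\mathcal L}^{n_y}_{reg}(\cdot,\theta^\tau_{-y})$, $A=\theta_y^\tau$ and $A^+=\theta_y^{\tau+1}$. The function $F$ is convex and $1/\eta$-smooth. Together with the optimality condition for the projection, this gives
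$$\begin{aligned}\mathcal E_y(A^+)-\beta M\le F(A^+)-F(\theta_y^\dagger)&\le\langle\nabla F(A),A^+-\theta_y^\dagger\rangle+\frac{\|A^+-A\|_F^2}{2\eta}\\&\le\frac{\langle A-A^+,A^+-\theta_y^\dagger\rangle}\eta+\frac{\|A^+-A\|_F^2}{2\eta}\\&=\frac{\|A-\theta_y^\dagger\|_F^2-\|A^+-\theta_y^\dagger\|_F^2}{2\eta}.\end{aligned}$$
Sum over $y$ and average over $\tau$. The right side telescopes, so some single iterate satisfies
$$\sum_y\mathcal E_y(\theta_y^\tau)\le|\mathcal Y|\Big(\frac{2B^2}{\eta T_{train}}+\beta M\Big)=|\mathcal Y|\Big(\frac{2R^2(S_\lambda+\beta S_\omega)H_\delta^2}{\sqrt{T_{train}}}+\beta M\Big)=:\varepsilon_0.$$
By (11) and the selection rule, $\text{NE-gap}(\hat\theta)\le\varepsilon_0+\beta M$. Applying (11) again,
$$\max_y\mathcal E_y(\hat\theta_y)\le\varepsilon_0+2\beta M.\tag{12}$$

### A.2 Generalization

Put $V=\theta_y/\sqrt m$ and $\phi_{ij}=m^{-1/2}\big(\sigma(w_k^\top x_{ij}+u_k^\top e(t_j))\big)_{k\le m}$. Then $\|V\|_F\le R$ and $\|\phi_{ij}\|\le H(\xi_{ij})$. Expanding the square,
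$$\bar{\mathcal L}^{n_y}(\theta_y)-\bar{\mathcal L}^{n_y}(0)=\frac1{n_y}\sum_i\Big(\tfrac12\langle V^\top V,\Sigma_i\rangle+\langle V,\Gamma_i\rangle\Big),$$
where
$$\Sigma_i=\sum_j\lambda_jh_j\phi_{ij}\phi_{ij}^\top,\qquad\Gamma_i=\sum_j\frac{\lambda_jh_j}{\bar\sigma_{t_j}}\xi_{ij}\phi_{ij}^\top.$$

Condition on the features. By (2), the loss difference has expectation $\mathcal L^y(\theta_y)-\mathcal L^y(0)$. The pairs $(\Sigma_i,\Gamma_i)$ are i.i.d. By Minkowski's inequality and the Gaussian moments, their Frobenius norms have $L^p$ norms $\mathcal O(p)$, uniformly in $m$. Applying (10) to both averages gives
$$\sup_{\theta_y\in\Theta_y}\Big|\big(\bar{\mathcal L}^{n_y}(\theta_y)-\bar{\mathcal L}^{n_y}(0)\big)-\big(\mathcal L^y(\theta_y)-\mathcal L^y(0)\big)\Big|=\tilde{\mathcal O}\Big(\frac{R^2+R}{\sqrt{n_y}}\Big).\tag{13}$$

### A.3 Monte Carlo Error

Let $\theta_y^\circ\in\Theta_y$ be the sampled matrix of $\bar\theta_y^*$. In the Hilbert space with norm $\|\cdot\|_y$, the network $s_{\theta_y^\circ}$ is an average of $m$ i.i.d. elements. They have mean $\bar s_{\bar\theta_y^*}$ and norm at most $R\bar H\sqrt{S_\lambda}$. By (10),
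$$\mathcal L^y(\theta_y^\circ)\le2\mathcal L^y(\bar\theta_y^*)+2\|s_{\theta_y^\circ}-\bar s_{\bar\theta_y^*}\|_y^2\le2\mathcal L^y(\bar\theta_y^*)+\tilde{\mathcal O}(R^2/m).\tag{14}$$
Using (13) at $\hat\theta_y$ and at $\theta_y^\circ$,
$$\mathcal L^y(\hat\theta_y)\le\mathcal L^y(\theta_y^\circ)+\mathcal E_y(\hat\theta_y)+\tilde{\mathcal O}\big((R+R^2)/\sqrt{n_y}\big).$$
Now (12) and (14) give (9). The last assertion follows from (2) and Proposition 1. ∎

## B Necessity of the Two Changes

Take one class, one sample, $d=K=u_2=1$, $B=2$ and $\lambda_j=1$. Let $P_0$ be any smooth density supported in $[-1,1]$. Let $u=0$, and let $w=\pm1$ with equal probability. For an integer $T\ge2$, use the uniform grid on $[1,T]$ with step $\kappa=1/T$. Then $\kappa^2N+\kappa T\le2$. Set $\delta=1/(2N)$.

**Feasibility.** Suppose that $\bar\theta_y^*$ were optimal over a class containing $a(w)=-2w$, such as the class $|a|\le B$. This coefficient gives $\bar s(x)=-x$, so
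$$\mathcal L^y(\bar\theta_y^*)+\bar{\mathcal C}\le\mathcal D^y(\bar s)=\frac12\sum_jh_j\Big(e^{-2t_j}\mathbb EX_0^2+\frac{e^{-4t_j}}{\bar\sigma_{t_j}^2}\Big)\le1.$$
Fix $T$ and let $m\to\infty$, with $\beta\to0$ and $T_{train}\to\infty$ fast enough that the $\tilde{\mathcal O}$ terms vanish. In the limit, the right side of (4) is at most an absolute constant.

On the other hand, every network in $\Theta_y$ satisfies $|s_t(x)|\le2|x|/\sqrt m$. Whichever networks are chosen, the output of (3) therefore converges in law to $\mathcal N(0,v_T)$, where $v_T=2e^{2(T-1)}-1$. Since $\mathbb EX_1^2\le1$, the differential entropy of $P_1$ is at most $\frac12\log(2\pi e)$. Lower semicontinuity of the KL divergence gives
$$\liminf_{m\to\infty}D_{KL}(P_1\,\|\,q_{T-1})\ge\tfrac12\log v_T-\tfrac12\ge T-\tfrac32.$$
So without feasibility, (4) fails unless the constant in $\lesssim$ grows at least linearly in $T$. Powers of $\log(1/\delta)$ do not suffice.

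If that constant may instead depend arbitrarily on the grid and the weights, then the unrestricted statement follows from (5) in every setting. Use the feasible parameter $a=0$, whose denoising loss is $\frac d2\sum_j\lambda_jh_j/\bar\sigma_{t_j}^2$, and note that the right side of (4) is at least $5de^{-2T}$.

**Smoothness.** In the same example, take the unit direction $A=(w_k/\sqrt m)_{k\le m}$. Then
$$s_{t,A}(x)=x\,m^{-3/2}\,\#\{k:w_kx>0\}\sim\frac x{2\sqrt m}\quad\text{almost surely}.$$
The second derivative of the empirical loss in this direction has order $1/m$. Hence $L_y$ must grow linearly in $m$.
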